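\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ol}{\overline}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Chaos in the EIP-1559 Fee Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ethereum prices block space through a base fee, which the EIP-1559 rule
raises after busy blocks and lowers after quiet ones. In a non-atomic model
of this market, Leonardos, Monnot, Reijsbergen, Skoulakis and Piliouras
showed that no choice of step-size excludes chaos: some continuous
distribution of user valuations always makes the base fee Li-Yorke chaotic.

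We prove their theorem in a few lines. We prescribe a piecewise linear map
with the cycle $n\mapsto n+1\mapsto n+2\mapsto n$ and solve the update rule
for the distribution. The solution is a valid distribution as soon as $n$ is
large. This covers every step-size $d>0$, arrival rate $\lambda>1/2$ and tip
$\epsilon\ge0$ without case distinctions. As a complement, we give a short
proof of the same authors' convergence theorem, which concerns $\lambda=1$,
for step-sizes strictly below their threshold, and we show that convergence
can fail at the threshold itself.
\end{abstract}

\section{Introduction}\label{sec:intro}

A blockchain can process only a limited number of transactions per block, so
it needs a way to price them. Under EIP-1559~\cite{eip}, the protocol posts
the price itself. This price, the \emph{base fee}, is corrected after each
block in proportion to the gap between the block's load and a target load.
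A step-size $d$ sets the strength of the correction.

The incentives of the mechanism were analyzed by Roughgarden~\cite{rough},
and its dynamics by Leonardos, Monnot, Reijsbergen, Skoulakis and
Piliouras~\cite{source}. The latter authors give a step-size threshold for
convergence, which depends on the distribution of user valuations. They then
show that every step-size produces Li-Yorke chaos for some distribution
\cite[Theorem~3.12]{source}. This chaos theorem is our subject. Later work
has bounded the average block size in spite of the chaos~\cite{despite} and
has studied local stability on several coupled chains~\cite{multi}.

The only earlier proof that we know is the original one. It fixes a uniform
distribution with unknown center and follows an unknown initial point
through the three branches of the update rule. This yields three
inequalities in two unknowns, which are then solved simultaneously. The
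computation is carried out for arrival rate $\lambda=1$ and for $d<1$, and a
separate lemma on attracting regions supplies the invariant interval. It is
natural to ask: \emph{Is there a direct reason why the step-size does not
matter?}

\medskip
\noindent{\bf Our results.}
The reason is that the step-size limits only the \emph{relative} change of
the base fee. Along the cycle $n\mapsto n+1\mapsto n+2\mapsto n$, the
relative changes are
\[
\frac1n\;>\;\frac1{n+1}\;>\;-\frac2{n+2}.
\]
They decrease with the price, as demand does, and they tend to $0$ as $n$
grows. So, whatever the step-size, some demand curve produces them. This
gives the chaos theorem for all $d>0$, $\lambda>1/2$ and $\epsilon\ge0$,
with an exact $3$-cycle and an explicit invariant interval
(Theorem~\ref{thm:chaos}). The proof has one parameter and one estimate. Its
only outside input is the theorem of Li and Yorke~\cite{ly}, which enters in
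the last line, as it does in~\cite{source}.

We add two complements, neither of which is used in that proof. For $d\le1$,
\emph{every} sufficiently concentrated continuous distribution is chaotic
(Proposition~\ref{prop:narrow}), so the distribution can also be taken
uniform, as in~\cite{source}. For $\lambda=1$, a convexity argument gives
convergence strictly below the threshold of~\cite{source}
(Theorem~\ref{thm:conv}). The statement in~\cite{source} includes the
threshold itself, but Example~\ref{ex:endpoint} shows that this case needs
an extra hypothesis.

Designing an economy to realize a given map is an old idea in the study of
price adjustment~\cite{saari,bm}; for instance, the economies in~\cite{bmm}
realize the logistic family. The closest precedent for our proof is
\cite[Example~3.13]{source}, which prescribes values of the distribution
function to obtain a $3$-cycle for the single step-size $d=9/10$. Similarly,
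\cite[Appendix~F.2]{paradox} chooses a piecewise linear latency function to
obtain a $3$-cycle of gradient descent at one learning rate. The map that we
use is a translate of the textbook piecewise linear map with a $3$-cycle.
Our contribution is the observation that translating it far enough makes it
a base fee map for any values of the parameters.

\section{Model}\label{sec:model}

We use the model of~\cite{source}. We recall the mechanism in
Section~\ref{sub:eip} and the resulting deterministic system in
Section~\ref{sub:fluid}.

\subsection{Transaction Fee Market and EIP-1559}\label{sub:eip}

A block holds at most $T$ transactions, and the target load is $T/2$. If
block $t$ has base fee $b_t$ and load $\ell_t$, then the next base fee is
\begin{equation}\label{eq:rule}
b_{t+1}=b_t\left(1+d\,\frac{\ell_t-T/2}{T/2}\right),
\end{equation}
where $d>0$ is the \emph{step-size}; the proposal~\cite{eip} uses $d=1/8$.
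Miners require a tip $\epsilon\ge0$ on top of the base fee. Users bid
truthfully, so a user with valuation $v$ is eligible for block $t$ when
$v\ge b_t+\epsilon$.

\subsection{Non-Atomic Model}\label{sub:fluid}

A mass $\lambda T$ of users competes for each block, where $\lambda>1/2$.
Their valuations have distribution function $F$, and $\ol F=1-F$. We call
$F$ \emph{admissible} if it is continuous, its support is a compact interval
in $(0,\infty)$, and it is strictly increasing on that interval. The load is
$\ell_t=\min\{T,\lambda T\ol F(b_t+\epsilon)\}$, so \eqref{eq:rule} becomes
$b_{t+1}=g(b_t)$ for the continuous map
\begin{equation}\label{eq:map}
g(b)=b+bd\min\{1,\,2\lambda\ol F(b+\epsilon)-1\}.
\end{equation}
We write $g^t$ for the $t$-th iterate of $g$. A point $b$ has
\emph{period $k$} if $k$ is the least positive integer with $g^k(b)=b$.

\section{Analysis}\label{sec:analysis}

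We treat convergence briefly in Section~\ref{sub:conv} and prove the main
result in Section~\ref{sub:chaos}. The two parts can be read independently.

\subsection{Convergence to Equilibrium}\label{sub:conv}

As in \cite[Theorem~3.6]{source}, in this subsection we take $\lambda=1$ and
absorb the tip into $F$, so that $g(b)=b+bd(1-2F(b))$.

\begin{theorem}\label{thm:conv}
Let $\lambda=1$ and $\epsilon=0$, let $F$ be admissible with median $b^*$,
and let
\[
d_F=\inf_{b>0,\;b\ne b^*}\frac{(b^*/b)^2-1}{1-2F(b)}.
\]
If $0<d<d_F$, then $b_t\to b^*$ for every $b_0>0$. If $0<d=d_F$, the same
conclusion holds if and only if $g$ has no point of period $2$ in
$(0,\infty)$.
\end{theorem}

\begin{proof}
Choose the unit of currency so that $b^*=1$. For positive $b\ne1$, the
numbers $1-2F(b)$ and $b^{-2}-1$ are nonzero and have the same sign. Hence
\[
g(b)=(1-\theta_b)\,b+\theta_b\,\frac1b,\qquad\text{where }\;
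\theta_b=\frac{d\,(1-2F(b))}{b^{-2}-1}\in(0,d/d_F]\subseteq(0,1].
\]
The function $\Phi(b)=b+1/b$ is strictly convex on $(0,\infty)$ and takes
the same value at $b$ and $1/b$. Thus $\Phi(g(b))\le\Phi(b)$ for all $b>0$,
with equality only if $g(b)=1/b$.

It follows that $(b_t)$ stays in a compact subset of $(0,\infty)$ and that
$\Phi(b_t)$ converges. By continuity, each accumulation point $c$ of $(b_t)$
satisfies $\Phi(c)=\Phi(g(c))=\Phi(g^2(c))$, so $g(c)=1/c$ and $g^2(c)=c$.
If $c\neq1$, then $c$ has period $2$ and $\theta_c=1$, which forces $d=d_F$.
This proves both convergence claims. Conversely, the trajectory of a point
of period $2$ does not converge.
\end{proof}

The potential $\Phi$ is an increasing function of the potential $(\ln b)^2$
used in~\cite{source}; convexity replaces the sign analysis made there.
Comparing $g$ with $1/b$ is an instance of Cull's enveloping
method~\cite{cull}, and the role of period $2$ goes back to
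Coppel~\cite{coppel}. The hypothesis on period $2$ is absent from
\cite[Theorem~3.6]{source}, but it cannot be dropped.

\begin{example}[Failure at the Threshold]\label{ex:endpoint}
Let $0<d<1$, and let $F(b)=(1+d-b^{-2})/(2d)$ on the support
$I=[(1+d)^{-1/2},(1-d)^{-1/2}]$. This $F$ is admissible and $b^*=1$. The
quotient that defines $d_F$ equals $d$ on $I\setminus\{1\}$ and equals
$|b^{-2}-1|>d$ outside $I$, so $d_F=d$. However, $g(b)=1/b$ on $I$, so every
$b\ne1$ close enough to $1$ has period $2$.
\end{example}

\subsection{Instability and Chaos}\label{sub:chaos}

From now on, $\lambda>1/2$ and $\epsilon\ge0$ are arbitrary.

\subsubsection{Dynamical Systems and Li-Yorke Chaos}

\begin{definition}[Li-Yorke chaos~\cite{ly}]
A continuous map $g$ from a compact interval $X$ to itself is
\emph{Li-Yorke chaotic} if it has points of every period $k\ge1$, and there
is an uncountable set $S\subseteq X$ without periodic points such that
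\[
\liminf_{t\to\infty}|g^t(x)-g^t(y)|=0<\limsup_{t\to\infty}|g^t(x)-g^t(y)|
\quad\text{and}\quad
\limsup_{t\to\infty}|g^t(x)-g^t(p)|>0
\]
for all distinct $x,y\in S$ and all periodic points $p\in X$.
\end{definition}

\begin{theorem}[Li and Yorke~\cite{ly}]\label{thm:ly}
A continuous map $g$ from a compact interval $X$ to itself is Li-Yorke
chaotic whenever some $b_0\in X$ satisfies
\begin{equation}\label{eq:po}
g^3(b_0)\le b_0<g(b_0)<g^2(b_0).\tag{PO}
\end{equation}
\end{theorem}

\subsubsection{Li-Yorke Chaos in the Base Fee Updates}

We can now prove \cite[Theorem~3.12]{source}.

\begin{theorem}\label{thm:chaos}
For every $d>0$, $\lambda>1/2$ and $\epsilon\ge0$, there are an admissible
distribution $F$ and a point $b_0>0$ such that the map \eqref{eq:map}
satisfies
\[
g^3(b_0)=b_0<g(b_0)<g^2(b_0)
\]
and maps $X=[b_0,g^2(b_0)]$ onto itself. In particular, \eqref{eq:po} holds,
and the base fee dynamics are Li-Yorke chaotic on $X$.
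\end{theorem}

\begin{proof}
For $n>0$, let $X=[n,n+2]$ and $h(b)=\min\{b+1,\;3n+4-2b\}$. The map $h$
sends $n\mapsto n+1\mapsto n+2\mapsto n$ and is linear between these points,
so $h(X)=X$. On $X$, the function
\[
r(b):=\frac{h(b)-b}{db}=\frac1d\min\left\{\frac1b,\;\frac{3n+4}{b}-3\right\}
\]
is continuous and strictly decreasing. Moreover $|r|\le 2/(dn)$, because $b$
and $h(b)$ both lie in $X$. Fix $n$ so large that
$2/(dn)<\min\{1,2\lambda-1\}$. Then
\[
\ol F(b+\epsilon):=\frac{1+r(b)}{2\lambda},\qquad b\in X,
\]
is continuous and strictly decreasing, with values in $(0,1)$. Extend it
linearly to the value $1$ at $b=n/2$ and the value $0$ at $b=n+3$, and keep
it constant beyond these points. This defines an admissible $F$, for which
\[
g(b)=b+bd\min\{1,r(b)\}=b+bd\,r(b)=h(b)\qquad\text{for all }b\in X.
\]
Take $b_0=n$ and apply Theorem~\ref{thm:ly}.
\end{proof}

\begin{example}[Ethereum's Step-Size]
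For $d=1/8$ and $\lambda=1$, any $n>16$ works. With $n=20$, the fractions of
users who are eligible at base fees $20$, $21$ and $22$ are $7/10$, $29/42$
and $3/22$. Indeed, \eqref{eq:map} then gives
\[
g(20)=20+\tfrac{20}{8}\cdot\tfrac25=21,\qquad
g(21)=21+\tfrac{21}{8}\cdot\tfrac8{21}=22,\qquad
g(22)=22-\tfrac{22}{8}\cdot\tfrac8{11}=20.
\]
\end{example}

The statement in~\cite{source} asks only for a continuous distribution, but
the proof there produces a uniform one, and the authors remark that the idea
extends to other shapes. The next proposition confirms this. It uses their
pattern of one point below the support, one inside it and one at or above
its upper end. Finding the middle point by the intermediate value theorem
removes the need to compute with $F$.

\begin{proposition}\label{prop:narrow}
Let $d>0$, $\lambda>1/2$, $\epsilon\ge0$ and $a=1+d\min\{1,2\lambda-1\}$.
Let $F$ be any continuous distribution with support in
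$[L+\epsilon,U+\epsilon]$, where $0<L<U$ satisfy
\begin{equation}\label{eq:narrow}
U\le aL\qquad\text{and}\qquad a(1-d)U\le L.
\end{equation}
Then \eqref{eq:po} holds for some $b_0\in(0,L)$. If also $d\le1$, then $g$
is Li-Yorke chaotic on $[0,aU]$.
\end{proposition}

\begin{proof}
We have $g(b)=ab$ for $b\le L$ and $g(b)=(1-d)b$ for $b\ge U$. Since
$g(L)\ge U>g(U)$, some $b_1\in[L,U)$ has $g(b_1)=U$. Put $b_0=b_1/a$. Then
$b_0<U/a\le L$, so $g(b_0)=b_1$ and $g^2(b_0)=U$, and
\[
g^3(b_0)=(1-d)U\le L/a\le b_0<b_1<U.
\]
If $d\le1$, then $0\le g(b)\le ab$ on $[0,U]$ and $0\le g(b)\le b$ on
$[U,aU]$. So $g$ maps $[0,aU]$ into itself, and Theorem~\ref{thm:ly}
applies.
\end{proof}

Since $a>1$ and $a(1-d)<1$, condition \eqref{eq:narrow} holds whenever $U/L$
is close enough to $1$. For $d=1/8$ and $\lambda\ge1$, it reads
$U/L\le64/63$.

\section{Conclusions}\label{sec:conclusions}

In the non-atomic model, the EIP-1559 update rule can be solved for the
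demand curve wherever blocks are neither full nor empty. The chaos theorem
of~\cite{source} then reduces to finding a map with a $3$-cycle whose
relative changes are small and decreasing, and a translate of the standard
example has both properties.

The construction also separates chaos from large swings in block occupancy.
On the invariant interval in the proof of Theorem~\ref{thm:chaos}, the load
is $(1+r(b))T/2$, which is within $T/(dn)$ of the target. Thus, for any
step-size and a suitable distribution, the base fee can be chaotic on an
interval on which all blocks are as close to half full as desired.

\begin{thebibliography}{99}

\bibitem{bm}
V.~Bala and M.~Majumdar.
\newblock Chaotic tatonnement.
\newblock {\em Economic Theory}, 2:437--445, 1992.

\bibitem{bmm}
V.~Bala, M.~Majumdar, and T.~Mitra.
\newblock A note on controlling a chaotic tatonnement.
\newblock {\em Journal of Economic Behavior \& Organization}, 33:411--420,
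  1998.

\bibitem{eip}
V.~Buterin, E.~Conner, R.~Dudley, M.~Slipper, I.~Norden, and A.~Bakhta.
\newblock EIP-1559: Fee market change for ETH 1.0 chain.
\newblock \url{https://eips.ethereum.org/EIPS/eip-1559}, 2019.

\bibitem{coppel}
W.~A. Coppel.
\newblock The solution of equations by iteration.
\newblock {\em Proceedings of the Cambridge Philosophical Society},
  51:41--43, 1955.

\bibitem{cull}
P.~Cull.
\newblock Convergence of iterations.
\newblock In {\em Computer Aided Systems Theory -- EUROCAST 2005}, Lecture
  Notes in Computer Science 3643. Springer, 2005.

\bibitem{source}
S.~Leonardos, B.~Monnot, D.~Reijsbergen, S.~Skoulakis, and G.~Piliouras.
\newblock Dynamical analysis of the EIP-1559 Ethereum fee market.
\newblock arXiv:2102.10567, 2021. Statements and numbering refer to the arXiv
  version.

\bibitem{despite}
S.~Leonardos, D.~Reijsbergen, B.~Monnot, and G.~Piliouras.
\newblock Optimality despite chaos in fee markets.
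\newblock arXiv:2212.07175, 2022.

\bibitem{ly}
T.-Y. Li and J.~A. Yorke.
\newblock Period three implies chaos.
\newblock {\em The American Mathematical Monthly}, 82(10):985--992, 1975.

\bibitem{paradox}
G.~Piliouras, I.~Gemp, S.~Liu, and L.~Marris.
\newblock Paradoxes of game theoretic equilibria and price of anarchy.
\newblock arXiv:2607.11752, 2026.

\bibitem{rough}
T.~Roughgarden.
\newblock Transaction fee mechanism design for the Ethereum blockchain: An
  economic analysis of EIP-1559.
\newblock arXiv:2012.00854, 2020.

\bibitem{saari}
D.~G. Saari.
\newblock Iterative price mechanisms.
\newblock {\em Econometrica}, 53(5):1117--1131, 1985.

\bibitem{multi}
Y.~Zhou, J.~Xiao, X.~Wang, R.~Cheng, and S.~Zhang.
\newblock On the (in)stability of adaptive fee mechanisms in multi-chain
  systems.
\newblock arXiv:2610.23305, 2026.

\end{thebibliography}

\end{document}
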